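\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\Hm}{\mathcal{H}^m}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{\emph{#1}}}

\begin{document}

\title{Minimax Robust Functional Regression with Discretely Sampled, Heavy-Tailed and Contaminated Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
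\maketitle

\begin{abstract}
Functional predictors are recorded on finite grids and often include atypical curves. For robust thin-plate spline regression on a $d$-dimensional random field, Kalogridis and Nagy obtained the rate $\log^2(n)\{n^{-m/(2m+d)}+h^\kappa\}$. Here $m$ is the smoothness of the coefficient function, $\kappa$ that of the predictor, and $h$ the mesh of the grid. We show that, on quasi-uniform grids, the minimax rate in their setting is $n^{-(2m+2\kappa+d)/(4m+4\kappa+4d)}+h^\kappa$. We also determine the exact additional cost of heavy-tailed predictors and of an adversarial replacement of curves and responses. The optimal rate is attained, without logarithmic loss, by a convex Huber-type estimator whose thresholds increase with leverage. It needs no moments of the errors and no moment equivalence for the predictor, and its smoothing parameter and scale may be random. For the original estimators we find the exact worst-case rate. It improves on the known bound, but exceeds the minimax rate by the fourth root of a logarithm under sub-Gaussian tails and by a power under polynomial tails.
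\end{abstract}

\section{Introduction}

Curves and images are now routinely used to predict scalar quantities. The standard tool is the functional linear model
\begin{equation}\label{eq:model}
Y_i=\alpha_0+\int_\I X_i(\bt)\beta_0(\bt)\,d\bt+\epsilon_i,\qquad (i=1,\dots,n),
\end{equation}
where $\I\subset\R^d$ is a non-empty bounded open set, the $X_i$ are independent copies of a jointly measurable random field $X$, and the errors are i.i.d.\ and independent of the $X_i$. For fully observed curves and errors with finite variance, optimal rates were found by \citet{HH} and \citet{CY}. Robust procedures for fully observed curves were studied by \citet{SL}, \citet{BSV}, \citet{KV} and \citet{PLL}.

In practice each $X_i$ is recorded at finitely many points. \citet{CKS} analyzed least-squares smoothing splines on fine grids, and \citet{Kato} treated quantile regression. More recently, \citet{YY} found the minimax rates for noisy measurements at independent random locations, and \citet{Sph} studied noisy regular grids. Both works use squared-error methods. Sharp results, including those of \citet{PLL} and \citet{YY}, typically assume that $\E\ip Xf^4\le C\{\E\ip Xf^2\}^2$ for all $f$. This moment equivalence excludes small groups of curves that are large in a direction in which the others hardly vary. Such groups are the leverage points that concern robust statistics.

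The closest work to ours is \citet{KN}. They consider thin-plate spline M-estimators of order $m$ with a convex Lipschitz loss. They assume that $\|X\|_\infty$ is sub-Gaussian, that $X$ is $\kappa$-H\"older in mean square, that the grid is quasi-uniform with mesh $h$, and that $2m>d+1$. Their main theorem bounds the in-sample prediction error by
\begin{equation}\label{eq:KN}
\OP\big(\log^2(n)\{n^{-m/(2m+d)}+h^\kappa\}\big),
\end{equation}
without moment equivalence and for random smoothing parameters.

We improve \eqref{eq:KN} to the minimax rate, in a larger model. Let $G(u)$ be an upper envelope for the $(1-u)$-quantile of the norm of $X$, and let up to $k$ observations be replaced arbitrarily. Put
\begin{equation}\label{eq:rate}
r^2=n^{-2\zeta}+h^{2\kappa}+\eta\,G^2(\eta),\qquad
\zeta=\frac{2m+2\kappa+d}{4(m+\kappa+d)},\qquad \eta=\frac{k+1}{n}.
\end{equation}
Our main result, Theorem~\ref{thm:3}, gives a convex procedure whose error is $\OP(r)$, both in and out of sample, whenever $2m>d$. Theorem~\ref{thm:4} shows that on quasi-uniform grids no estimator predicts better. In the setting of \eqref{eq:KN} we have $r\asymp n^{-\zeta}+h^\kappa$, and $\zeta>m/(2m+d)$ always. Theorems~\ref{thm:1} and~\ref{thm:2} concern the original estimators. In the same setting, with smoothing parameter of order $r^2$, their worst-case error is of exact order $r\log^{1/4}(1/r)$.

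For $d=1$ and least squares, the exponent $\zeta$ is due to \citet{CKS}. What is new here is the complete rate \eqref{eq:rate}, its attainment without error moments or moment equivalence, and the exact price of a fixed Lipschitz loss. Among related results on contamination, \citet{Chinot} treats corrupted responses with clean covariates, and \citet{LN} study nonparametric regression with a known covariate distribution.

Several ingredients are borrowed. The penalty is that of \citet{KN}. Leverage-dependent thresholds go back to the Schweppe estimators \citep[Chapter~6]{HRRS}, where they decrease with leverage. Ridge leverages and the effective dimension are standard in kernel regression \citep{CDV,AM}. Removing extreme covariates and differencing observations before a Huber fit appears in \citet{PJL}, and localization by convexity in \citet{vdG}.

Section~\ref{sec:2} defines the estimators and Section~\ref{sec:3} states the rates. Section~\ref{sec:4} describes the computation and Section~\ref{sec:5} lists what remains open. All proofs are in the Appendix.

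\section{Thin-Plate Splines with Leverage-Dependent Thresholds}\label{sec:2}

\subsection{The Two Families of Estimators}

The fields are observed at $\bt_1,\dots,\bt_p$. Let $\{A_j\}_{j=1}^p$ be a measurable partition of $\I$ with $\bt_j\in A_j$ and Lebesgue measures $\mu(A_j)>0$, and put $h=\max_j\diam(A_j)$. We write $\ip\cdot\cdot$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2(\I)$, and
\[
\ip fg_p=\sum_{j=1}^pf(\bt_j)g(\bt_j)\mu(A_j),\qquad \|f\|_p^2=\ip ff_p .
\]
Throughout, $m$ is an integer with $2m>d$. Let $\Hm$ be the space of continuous functions on $\R^d$ whose weak derivatives of order $m$ are square integrable, and set
\[
I_m^2(\beta)=\sum_{|\mathbf j|=m}\frac{m!}{\mathbf j!}\int_{\R^d}|\partial^{\mathbf j}\beta|^2,\qquad J^2(\beta)=\|\beta\|_p^2+I_m^2(\beta).
\]
The main theorem of \citet{KN} takes $\alpha_0=0$ and concerns, for a convex loss $\rho$ and $\lambda>0$,
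\begin{equation}\label{eq:old}
\widehat\beta_\lambda=\argmin_{\beta\in\Hm}\Big[\frac1n\sum_{i=1}^n\rho\big(Y_i-\ip{X_i}\beta_p\big)+\lambda J^2(\beta)\Big].
\end{equation}

For the second family we allow contamination. We observe $(X_i^*(\bt_1),\dots,X_i^*(\bt_p),Y_i^*)$, which equals the clean observation for all but at most $k$ indices $i$. These indices and the new values may depend on the whole clean sample. Let $N=\lfloor n/2\rfloor$, fix a trimming level $M>0$, and for $i\le N$ put
\[
W_i^*=Y^*_{2i}-Y^*_{2i-1},\qquad Z_i^*=X^*_{2i}-X^*_{2i-1},\qquad U_i^*=Z_i^*\ind\{\|Z_i^*\|_p\le M\}.
\]
Differencing removes the intercept and makes the errors symmetric. For $\nu>0$, we measure the leverage of the $i$th pair by
\begin{equation}\label{eq:lev}
v_i^*=\sup\Big\{\ip{U_i^*}\beta_p:\ \beta\in\Hm,\ \frac1N\sum_{l=1}^N\ip{U_l^*}\beta_p^2+\nu J^2(\beta)\le\nu\Big\}.
\end{equation}
Let $H_w$ be the Huber loss, equal to $x^2/2$ for $|x|\le w$ and to $w|x|-w^2/2$ otherwise. Given a scale $\widehat\sigma>0$, we propose
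\begin{align}
\widetilde\beta&=\argmin_{\beta\in\Hm}\Big[\frac1N\sum_{i=1}^NH_{\widehat\sigma+v_i^*}\big(W_i^*-\ip{U_i^*}\beta_p\big)+\lambda J^2(\beta)\Big],\label{eq:new}\\
\widetilde\alpha&\in\argmin_{\alpha\in\R}\frac1n\sum_{i=1}^n\rho\big(Y_i^*-\alpha-\ip{X_i^*}{\widetilde\beta}_p\big).\label{eq:int}
\end{align}
The trimming limits the harm done by bad leverage points. The enlarged thresholds let good leverage points determine the fit in the directions about which only they are informative.

\subsection{Existence and Uniqueness}

Let $\Sp$ denote the space of natural thin-plate splines of order $m$ with knots $\{\bt_j\}$. These are the functions that minimize $I_m$ given their values on the grid.

\begin{prop}\label{prop:1}
There is $h_0=h_0(\I,m)>0$ such that, for $h\le h_0$, $J$ is a norm on $\Hm$ and $\dim\Sp=p$. Moreover, \eqref{eq:old} and \eqref{eq:new} have unique solutions, and these lie in $\Sp$.
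\end{prop}

No condition on the boundary of $\I$ or on the separation of the knots is needed. Under \ref{A4} below, the convex function $\rho$ is not monotone and hence is coercive, so \eqref{eq:int} also has a solution.

\section{Asymptotic Properties}\label{sec:3}

We measure the error out of sample and in sample by
\[
\Er^2(\alpha,\beta)=\E\{\alpha-\alpha_0+\ip X{\beta-\beta_0}\}^2,\qquad
\Er_n^2(\alpha,\beta)=\frac1n\sum_{i=1}^n\{\alpha-\alpha_0+\ip{X_i}{\beta-\beta_0}\}^2,
\]
where the expectation is over a new copy of $X$ only. We define $\Er_{n,p}$ like $\Er_n$, with $\ip\cdot\cdot_p$ in place of $\ip\cdot\cdot$. For $\alpha=\alpha_0$, the distances $\Er_n$ and $\Er_{n,p}$ are those of \citet{KN}, up to a constant factor.

A \emph{tail envelope} is a continuous non-increasing function $G:(0,1]\to[1,\infty)$ such that $uG^2(u)$ is non-decreasing and $\int_0^uG^2\le C_G\,uG^2(u)$ for some constant $C_G$. The main examples are $G=1$, $G(u)=\log^{1/2}(e/u)$ and $G(u)=u^{-1/q}$ with $q>2$. Our assumptions are the following.

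\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $J(\beta_0)\le R$.
\item\label{A2} $\E|X(\bt)-X(\mathbf s)|^2\le K^2|\bt-\mathbf s|^{2\kappa}$ for all $\bt,\mathbf s\in\I$, where $\kappa\in(0,1]$.
\item\label{A3} $\Pp\{\|X\|_p>KG(u)\}\le u$ for all $u\in(0,1]$, where $G$ is a tail envelope.
\item\label{A4} $\rho$ is convex and $C_\rho$-Lipschitz, and $g(t)=\E\{\rho(\epsilon_1+t)-\rho(\epsilon_1)\}$ satisfies $c_1H_1(t)\le g(t)\le c_2H_1(t)$ for all $t\in\R$.
\end{enumerate}

The set $\I$, the function $G$ and the positive constants in the assumptions are fixed. The grid, the model and the contamination may change with $n$, subject to $h\to0$ and $k/n\to0$. Our upper bounds are therefore uniform over the class. We write $\lambda\asymp_\Pp\nu$ if the possibly random $\lambda$ satisfies $\lambda/\nu+\nu/\lambda=\OP(1)$.

The hypotheses of \citet{KN} imply \ref{A1}--\ref{A4}. Their exponential moment of $\|X\|^2_\infty$ gives \ref{A3} with $G(u)=\log^{1/2}(e/u)$. Their conditions on $g$ give $g(t)\asymp t^2$ near zero, and convexity and the Lipschitz property extend this to \ref{A4}. A bound on $\sup_\bt\E|X(\bt)|^q$ gives \ref{A3} with $G(u)=u^{-1/q}$.

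\subsection{Thin-Plate Splines with a Fixed Loss}

In this subsection $k=0$ and $\alpha_0=0$. The function $uG(u)$ increases continuously and strictly from $0$ to $G(1)\ge1$. Hence, for $\nu\le1$, there is a unique $\pi_\nu$ with $\pi_\nu G(\pi_\nu)=\nu$.

\begin{theorem}\label{thm:1}
Assume \ref{A1}--\ref{A4}. Let $\nu\ge r^2$ be deterministic with $\nu\to0$, and let $\lambda\asymp_\Pp\nu$. Then $J(\widehat\beta_\lambda)=\OP(1)$, and each of $\Er$, $\Er_n$ and $\Er_{n,p}$ at $(0,\widehat\beta_\lambda)$ is
\[
\OP\big(\{\nu\,G(\pi_\nu)\}^{1/2}\big).
\]
\end{theorem}

In the setting of \eqref{eq:KN}, the choice $\nu=r^2$ gives $\OP(\log^{1/4}(n)\{n^{-\zeta}+h^\kappa\})$ for the same estimators. For $m=2$ and $\kappa=1/2$, the exponent rises from $2/5$ to $3/7$ when $d=1$, and from $1/3$ to $7/18$ when $d=2$. The next result shows that the factor $G(\pi_\nu)$ cannot be removed.

\begin{theorem}\label{thm:2}
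Fix $\rho$ and an error law satisfying \ref{A4}, a constant $c_0>0$, and $\nu\ge r^2$ with $\nu\to0$. There are $c>0$ and a sequence of models satisfying \ref{A1}--\ref{A3}, with $\E X=0$, such that with probability tending to one
\[
\min(\Er,\Er_n,\Er_{n,p})(0,\widehat\beta_\lambda)\ge c\,\{\nu\,G(\pi_\nu)\}^{1/2}\qquad\text{for all }\lambda\ge c_0\nu .
\]
If $\nu=O(p^{-2\kappa/d})$, the models can be chosen so that this holds for all $\lambda>0$.
\end{theorem}

The reason is simple. A group of curves with probability $\pi$ and size $G(\pi)$ can contribute $\pi G^2(\pi)$ to the squared error, but its pull on a Lipschitz criterion is only of order $\pi G(\pi)$. At $\pi\asymp\pi_\nu$ this pull is overcome by the penalty or by the discretization error of the other curves.

\subsection{Thin-Plate Splines with Enlarged Thresholds}

For the estimator \eqref{eq:new}, assumption \ref{A4} is replaced by the following.
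\begin{enumerate}[label=(B\arabic*),start=4]
\item\label{B4} There are $\sigma_0,\vartheta>0$ such that $\Pp(|\epsilon_1-\epsilon_2|\le\sigma_0/2)\ge\vartheta$ and $\Pp(\widehat\sigma\ge\sigma_0)\to1$. Moreover, $\widehat\sigma=\OP(1)$.
\end{enumerate}
Every error law satisfies the first requirement, for any $\sigma_0$ and some $\vartheta$. The scale may be a constant or may depend on the data, and it need not converge.

\begin{theorem}\label{thm:3}
Assume \ref{A1}--\ref{A3} and \ref{B4}, and let at most $k$ observations be replaced. Let $\nu\ge r^2$ and $M$ be deterministic with $\nu\to0$, and suppose that
\begin{enumerate}[label=$(\roman*)$]
\item $\lambda\asymp_\Pp\nu$;
\item $M\ge3KG(\eta)$, $M^2/n=O(\nu)$ and $kM^2/n\le(\vartheta/240)^2\nu$.
\end{enumerate}
Then $J(\widetilde\beta)=\OP(1)$ and the following hold.
\begin{enumerate}[label=\Alph*.]
\item The variance of $\ip X{\widetilde\beta-\beta_0}$ over a new $X$ is $\OP(\nu)$. If $\E X=0$, each of $\Er$, $\Er_n$ and $\Er_{n,p}$ at $(\alpha_0,\widetilde\beta)$ is $\OP(\nu^{1/2})$.
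\item If \ref{A4} also holds, then each of the three distances at $(\widetilde\alpha,\widetilde\beta)$ is $\OP(\nu^{1/2})$, whatever $\E X$ is.
\end{enumerate}
In particular, one may take $M=3KG(\eta)$ and $\nu$ a large constant multiple of $r^2$, and the distances are then
\[
\OP\Big(n^{-\frac{2m+2\kappa+d}{4(m+\kappa+d)}}+h^\kappa+\eta^{1/2}G(\eta)\Big).
\]
\end{theorem}

Assumption \ref{A4} serves only to identify and estimate the intercept. The numerical constant in $(ii)$ has not been optimized and plays no role when $k=0$.

The proof rests on Lemma~\ref{lem:3}, which bounds the second moment of the leverages with no factor for the effective dimension. The lemma uses that the Sobolev embedding into $\mathcal L^2$ is Hilbert--Schmidt when $2m>d$. It shows that the enlarged thresholds add only $O(M^2/n)$ to the variance, and it also takes the place of moment equivalence.

\subsection{Minimax Lower Bound}

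\begin{theorem}\label{thm:4}
Fix a non-degenerate Gaussian error law. There is $c>0$ such that, for all large $n$, every grid of $p$ points and every $0\le k<n$,
\[
\inf_{(\widehat\alpha,\widehat\beta)}\ \sup\ \Pp\Big[\Er(\widehat\alpha,\widehat\beta)\ge c\big\{n^{-\zeta}+p^{-\kappa/d}+\eta^{1/2}G(\eta)\big\}\Big]\ge\frac14 .
\]
The infimum is over all estimators based on the observed data. The supremum is over all models satisfying \ref{A1}--\ref{A3} with $\alpha_0=0$ and $\E X=0$, and over all replacements of at most $k$ observations. With the third term omitted, the bound also holds for $\Er_n$.
\end{theorem}

Thus $r$ is the minimax prediction rate whenever $h=O(p^{-1/d})$, as for quasi-uniform grids with Voronoi cells. The models used for Theorems~\ref{thm:2} and~\ref{thm:4} satisfy \ref{A3} even with $\mu(\I)^{1/2}\|X\|_\infty$ in place of $\|X\|_p$. For the sub-Gaussian envelope they therefore meet the predictor assumption of \citet{KN} uniformly in $n$. The results are summarized below.

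\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
$G(u)$ & Minimax rate $r$ & Worst case of \eqref{eq:old} for $k=0$, $\lambda\asymp r^2$\\\hline
$1$ & $n^{-\zeta}+h^\kappa+\eta^{1/2}$ & $r$\\
$\log^{1/2}(e/u)$ & $n^{-\zeta}+h^\kappa+\{\eta\log(e/\eta)\}^{1/2}$ & $r\log^{1/4}(1/r)$\\
$u^{-1/q}$ & $n^{-\zeta}+h^\kappa+\eta^{1/2-1/q}$ & $r^{(q-2)/(q-1)}$
\end{tabular}
\end{center}

On fine grids and with clean data, polynomial tails cost nothing exactly when $q\ge4(m+\kappa+d)/d$. With sub-Gaussian tails, $k=O(n^{d/(2m+2\kappa+2d)}/\log n)$ arbitrary outliers cost nothing. On grids so coarse that $r\asymp p^{-\kappa/d}$, and for unbounded $G$, Theorem~\ref{thm:2} shows that \eqref{eq:old} misses the minimax rate even with an oracle choice of $\lambda$.

\section{Practical Implementation}\label{sec:4}

Choose a basis $\phi_1,\dots,\phi_p$ of $\Sp$, for example that of \citet[Section~4]{KN}. Let $\mathbf H$ be the matrix of $J^2$ in this basis and put $\mathbf Z_{ij}=\ip{U_i^*}{\phi_j}_p$. Then \eqref{eq:lev} becomes
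\[
(v_i^*)^2=N\nu\,\big[\mathbf Z(\mathbf Z^\top\mathbf Z+N\nu\mathbf H)^{-1}\mathbf Z^\top\big]_{ii}.
\]
The thresholds thus come from the diagonal of a single hat matrix. Problem \eqref{eq:new} is then smooth, strongly convex and $p$-dimensional. It can be solved by iteratively reweighted least squares, giving a residual $R_i$ the weight $\min\{1,(\widehat\sigma+v_i^*)/|R_i|\}$.

\section{Concluding Remarks}\label{sec:5}

We have determined how the sample size, the grid, the tails of the predictor and contamination jointly limit robust functional regression. Two questions remain. First, the tuning in Theorem~\ref{thm:3} uses $k$ and the constants of the class, and we have not proved that a data-driven rule finds it. Second, on fine grids Theorem~\ref{thm:2} does not cover $\lambda\ll r^2$, so undersmoothing might recover part of the loss of \eqref{eq:old} there.

\appendix
\section{Appendix: Proofs of the Theoretical Results}

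The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the grid. The $\xi_i$ are independent Rademacher signs. ``With high probability'' means with probability as close to one as we wish for all large $n$, once the named constants are large enough.

\subsection{Known Results and Elementary Inequalities}

For a cube $Q$ of side $s$, let $|f|_{l,Q}$ be the $\mathcal L^2(Q)$ Sobolev seminorm of order $l$, and let $\|f\|_{m,Q}$ be the full norm of order $m$. Let $P_Q$ be the $\mathcal L^2(Q)$ projection onto the polynomials of degree less than $m$. We use the following facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} For a fixed cube, $\|f-P_Qf\|_{m,Q}\le C|f|_{m,Q}$. With constants independent of $s$,
\[
\sup_Q|f-P_Qf|^2\le Cs^{2m-d}|f|^2_{m,Q},\qquad \sup_{\bt,\bt'\in Q}|f(\bt)-f(\bt')|^2\le C\sum_{l=1}^ms^{2l-d}|f|_{l,Q}^2 .
\]
These are the Sobolev and Bramble--Hilbert inequalities, rescaled \citep[Chapter~4]{BS}.
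\item\label{F2} Suppose that no nonzero polynomial of degree less than $m$ vanishes on the grid. Then any grid values have a unique interpolant in $\Hm$ with minimal $I_m$, and it depends linearly on these values \citep{Duchon}.
\item\label{F3} For a fixed cube and $0<\delta\le1$, the set $\{\|f\|_{m,Q}\le1\}$ is covered by at most $\exp(C\delta^{-d/m})$ balls of radius $\delta$ in the supremum norm \citep{BiS}.
\item\label{F4} Let $f_i$ be independent random $C_\rho$-Lipschitz functions with $f_i(0)=0$, and let $\mathcal U\subset\R^n$ be bounded. Then
\[
\E\sup_{u\in\mathcal U}\Big|\sum_i\{f_i(u_i)-\E f_i(u_i)\}\Big|\le4C_\rho\,\E\sup_{u\in\mathcal U}\Big|\sum_i\xi_iu_i\Big| .
\]
For finite $\mathcal U$, the last expectation is at most $C\log^{1/2}(2|\mathcal U|)\max_{u\in\mathcal U}|u|$, with $|u|$ the Euclidean norm \citep[Chapters 3, 4 and 6]{LT}.
\item\label{F5} For $B\ge8$ there is $\Omega\subset\{0,1\}^B$ with $|\Omega|\ge2^{B/8}$ and pairwise Hamming distances at least $B/8$. Any test between $|\Omega|$ laws with pairwise Kullback--Leibler divergences at most $\mathsf K$ has maximal error probability at least $1-(\mathsf K+\log2)/\log|\Omega|$ \citep[Chapter~2]{Tsy}.
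\end{enumerate}

Convexity and $H_w(2x)\le4H_w(x)$ give $H_w(x+y)\le2H_w(x)+2H_w(y)$. From this and the definition of $H_w$,
\begin{equation}\label{eq:hub}
H_w(y-x)\ge\tfrac12H_w(x)-\tfrac12y^2,\qquad H_{w/2}(x)\ge\tfrac14\min(x^2,w|x|),\qquad x^2\le2\max(1,|x|)H_1(x).
\end{equation}
A tail envelope satisfies $G(\delta u)\le\delta^{-1/2}G(u)$ for $\delta\le1$. If $V\ge0$ and $\Pp\{V>K'G(u)\}\le u$ for all $u$, then the decreasing rearrangement of $V$ is at most $K'G$, so
\begin{equation}\label{eq:tail}
\E\big[V^2\ind\{V>K'G(u)\}\big]\le K'^2\int_0^uG^2\le C\,uG^2(u),\qquad \E V^2\le C .
\end{equation}
Finally, put $\omega=d/(2m+2\kappa+d)$, so that $2\zeta=1/(1+\omega)$. Every $\nu\ge r^2$ satisfies
\begin{equation}\label{eq:nu}
\nu^{-\omega}/n\le\nu,\qquad h^{2\kappa}\le\nu,\qquad G^2(1/n)/n\le\eta G^2(\eta)\le\nu,\qquad n\nu\to\infty .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:1}}

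Fix a cube $Q_0$ that contains every point within supremum distance one of $\I$.

\begin{lemma}\label{lem:1}
There is $h_0\in(0,1/2]$ such that, for $h\le h_0$ and all $\beta\in\Hm$:
\begin{enumerate}[label=\Alph*.]
\item $\sup_{Q_0}|\beta|+\|\beta\|_{m,Q_0}\le CJ(\beta)$.
\item Under \ref{A2} and \ref{A3}, $|\ip X\beta-\ip X\beta_p|\le D(X)J(\beta)$, where $D(X)$ does not depend on $\beta$ and $\E D^2(X)\le Ch^{2\kappa}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi f=\sum_jf(\bt_j)\ind_{A_j}$, so that $\ip fg_p=\ip{\Pi f}{\Pi g}$. Put $P=P_{Q_0}\beta$. By \ref{F1}, $\sup_{Q_0}|\beta-P|+\|\beta-P\|_{m,Q_0}\le CI_m(\beta)$, and hence $\|P\|_p\le CJ(\beta)$. All norms on the polynomials of degree less than $m$ are equivalent, so
\[
\|P\|\le\|P\|_p+\|P-\Pi P\|\le\|P\|_p+Ch\|P\| .
\]
For small $h$ this gives $\|P\|\le CJ(\beta)$, and part A follows.

For part B, tile $\R^d$ by cubes $Q$ of side $h$, and let $Q'$ be the concentric closed cube of side $3h$. If $A_j$ meets $Q$, then $\bt_j\in Q'\subset Q_0$. By \ref{F1}, $\int_{Q\cap\I}|\beta-\Pi\beta|^2\le Ch^2\|\beta\|^2_{m,Q'}$. The cubes $Q'$ have bounded overlap, so $\|\beta-\Pi\beta\|\le ChJ(\beta)$. Since
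\[
\ip X\beta-\ip X\beta_p=\ip{X-\Pi X}\beta+\ip{\Pi X}{\beta-\Pi\beta},
\]
we may take $D(X)=C(\|X-\Pi X\|+h\|X\|_p)$. The moment bound follows from \ref{A2} and \eqref{eq:tail}.
\end{proof}

If $J(\beta)=0$, then $\beta$ is a polynomial that vanishes on $Q_0$ by part A, so $\beta=0$. Thus $J$ is a norm, \ref{F2} applies, and $\dim\Sp=p$. Replacing any $\beta\notin\Sp$ by its interpolant in $\Sp$ leaves the losses unchanged and strictly decreases $J$. On $\Sp$ both criteria are strongly convex. This proves Proposition~\ref{prop:1}. \qed

\subsection{Auxiliary Results on Leverages}

We regard $\Sp$ as a Euclidean space with norm $J$ and inner product $(\cdot,\cdot)$. Let $\bar\beta_0\in\Sp$ interpolate $\beta_0$, so that $J(\bar\beta_0)\le R$. The discretization errors $d_i=\ip{X_i}{\beta_0}-\ip{X_i}{\beta_0}_p$ satisfy $\E d_i^2\le Ch^{2\kappa}$ by Lemma~\ref{lem:1}.

For a function $f$ on the grid, define $Tf\in\Sp$ by $(Tf,\beta)=\ip f\beta_p$ for all $\beta\in\Sp$. Then $J(Tf)\le\|f\|_p$, and the adjoint $T^\top$ is restriction to the grid. By Lemma~\ref{lem:1}A, the Hilbert--Schmidt norm of $T$ satisfies
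\begin{equation}\label{eq:HS}
\|T\|_{\rm HS}^2=\sum_{j=1}^p\mu(A_j)\sup_{\beta\in\Sp,\,J(\beta)\le1}\beta(\bt_j)^2\le C .
\end{equation}

\begin{lemma}\label{lem:2}
Let $U_1,\dots,U_{n'}$ be random functions on the grid with $\E\|U_i\|_p^2\le C$ and $\E|U_i(\bt_j)-U_i(\bt_l)|^2\le C|\bt_j-\bt_l|^{2\kappa}$. Put $S=n'^{-1}\sum_iTU_i\otimes TU_i$. Then $\E\tr\{S(S+t)^{-1}\}\le Ct^{-\omega}$ for all $t\ge h^{2\kappa}$.
\end{lemma}

\begin{proof}
For $t\ge1$, the expectation is at most $\E\tr S/t\le C/t$. For $t<1$, let $s=t^{1/(2m+2\kappa+d)}\in[h,1]$ and tile $\R^d$ by half-open cubes of side $s$. At most $Cs^{-d}$ of them contain grid points. Let $\mathcal V$ be the space of $\beta\in\Sp$ such that, for each such cube $Q$,
\[
P_Q\beta=0\qquad\text{and}\qquad\sum_{\bt_j\in Q}\beta(\bt_j)\mu(A_j)=0 .
\]
Its codimension is at most $Cs^{-d}$. Since $\sum_{\bt_j\in Q}\mu(A_j)\le(3s)^d$, \ref{F1} gives $\|\beta\|_p\le Cs^mJ(\beta)$ for $\beta\in\mathcal V$.

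Choose one grid point in each of these cubes. Let $U_i'$ be constant on each cube and equal to $U_i$ at the chosen point. Then $\ip{U_i}\beta_p=\ip{U_i-U_i'}\beta_p$ for $\beta\in\mathcal V$, and $\E\|U_i-U_i'\|_p^2\le Cs^{2\kappa}$. So the projection of $TU_i$ onto $\mathcal V$ has mean squared norm at most $Cs^{2m+2\kappa}$.

Now compute the trace using $S(S+t)^{-1}\preceq\mathrm{Id}$ on $\mathcal V^\perp$ and $S(S+t)^{-1}\preceq S/t$ on $\mathcal V$. Its expectation is at most $Cs^{-d}+Cs^{2m+2\kappa}/t\le Ct^{-\omega}$.
\end{proof}

\begin{lemma}\label{lem:3}
Let $U$ be a random function on the grid with $\|U\|_p\le M$. Put $z=TU$ and $\Sigma=\E\,z\otimes z$. Then
\[
\E\big[(z,(\Sigma+t)^{-1}z)^2\big]\le CM^2/t\qquad\text{for all }t>0 .
\]
The constant does not depend on the law of $U$, which may be an empirical distribution.
\end{lemma}

\begin{proof}
Let $\Gamma=(\Sigma+t)^{-1}$. Then $0\le(z,\Gamma z)=\ip U{T^\top\Gamma z}_p\le M\|T^\top\Gamma z\|_p$. Since $\Gamma\Sigma\Gamma\preceq t^{-1}\mathrm{Id}$, we get from \eqref{eq:HS} that $\E\|T^\top\Gamma z\|_p^2=\tr(T^\top\Gamma\Sigma\Gamma T)\le C/t$.
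\end{proof}

\begin{lemma}\label{lem:4}
Let $U_1,\dots,U_{n'}$, with $n'\ge n/3$, be independent copies of $U$, where $\Pp\{\|U\|_p>K'G(u)\}\le u$ for all $u$. There is a random variable $\Xi=\OP(G^2(1/n)/n)$ such that, simultaneously for all $\beta\in\Sp$,
\[
\tfrac12\E\ip U\beta_p^2-\Xi J^2(\beta)\le\frac1{n'}\sum_{i}\ip{U_i}\beta_p^2\le\tfrac32\E\ip U\beta_p^2+\Xi J^2(\beta).
\]
\end{lemma}

\begin{proof}
Let $M'=K'G(1/n)$. By \eqref{eq:tail} and Markov's inequality, the values with $\|U\|_p>M'$ contribute at most $\OP(G^2(1/n)/n)J^2(\beta)$ to either quadratic form. So we may assume that $\|U\|_p\le M'$. In the notation of Lemmas~\ref{lem:2} and~\ref{lem:3},
\[
\E\|\Gamma^{1/2}(S-\Sigma)\Gamma^{1/2}\|_{\rm HS}^2\le\frac{\E[(z,\Gamma z)^2]}{n'}\le\frac{CM'^2}{n't}.
\]
For $t=LM'^2/n'$, this norm is at most $1/2$ with probability at least $1-C/L$. On that event $|(\beta,(S-\Sigma)\beta)|\le\frac12(\beta,(\Sigma+t)\beta)$ for all $\beta$.
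\end{proof}

\subsection{Proof of Theorem~\ref{thm:1}}

For $\Delta\in\Sp$ put $u_i(\Delta)=\ip{X_i}\Delta_p$, and define
\[
S=\frac1n\sum_iTX_i\otimes TX_i,\qquad\Phi(\Delta)=\frac1n\sum_iH_1(u_i(\Delta))+\nu J^2(\Delta),\qquad\mathcal C=\{\Phi\le\tau^2\nu\},
\]
where $\tau\ge1$ is fixed. Let $M_n=1+\max_i\|X_i\|_p$. A union bound and \eqref{eq:nu} give $M_n=\OP(G(1/n))=\OP(\sqrt{n\nu})$. We write $\E_*$ for expectation given $X_1,\dots,X_n$. Let
\[
F(\Delta)=\frac1n\sum_i\{\rho(\epsilon_i+d_i-u_i(\Delta))-\rho(\epsilon_i+d_i)\},\qquad V=\sup_{\mathcal C}|F-\E_*F| .
\]

\mypar{Step 1: The empirical process.} For $\Delta,\Delta'\in\mathcal C$ we have $\Phi(\Delta-\Delta')\le4\tau^2\nu$. By the last inequality in \eqref{eq:hub},
\begin{equation}\label{eq:link}
\big(\Delta-\Delta',(S+\nu)(\Delta-\Delta')\big)\le8\tau^2\nu\max\{1,M_n\|\Delta-\Delta'\|_p\}.
\end{equation}
Let $l_*=\lceil\log_2(\tau M_n)\rceil$, and note that $J\le\tau$ on $\mathcal C$. By Lemma~\ref{lem:1}A and \ref{F3}, for $0\le l\le l_*$ there is a net $\mathcal N_l\subset\mathcal C$ of radius $2^l/M_n$ in $\|\cdot\|_p$, with $\log|\mathcal N_l|\le C(\tau M_n2^{-l})^{d/m}$ and $\mathcal N_{l_*}=\{0\}$. With $\Delta_l\in\mathcal N_l$ nearest to $\Delta$, write
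\[
\Delta=(\Delta-\Delta_0)+\sum_{l<l_*}(\Delta_l-\Delta_{l+1}).
\]
For the first term, the right side of \eqref{eq:link} equals $8\tau^2\nu$. We bound its Rademacher average by the Cauchy--Schwarz inequality and the identity
\begin{equation}\label{eq:ell}
\E_*J^2\Big((S+\nu)^{-1/2}\frac1n\sum_i\xi_iTX_i\Big)=\frac{\tr\{S(S+\nu)^{-1}\}}n .
\end{equation}
For the $l$th link, the right side of \eqref{eq:link} is at most $24\tau^2\nu2^l$, and we use the bound for finite sets in \ref{F4}. Together with the first part of \ref{F4}, this yields
\[
\E_*V\le C\tau\Big[\frac{\nu\tr\{S(S+\nu)^{-1}\}}n\Big]^{1/2}+C\tau\sqrt{\frac\nu n}\sum_{l<l_*}2^{l/2}(\tau M_n2^{-l})^{d/(2m)} .
\]
The first term has mean at most $C\tau\nu$, by Lemma~\ref{lem:2} and \eqref{eq:nu}. The second is at most $C_\tau\sqrt{\nu/n}\,M_n^{\max(1,d/m)/2}\log(2M_n)$. It is $o_\Pp(\nu)$, because $d/m<2$, $M_n=\OP(\sqrt{n\nu})$ and $n\nu\to\infty$. Hence, for a constant $\Lambda$ that does not depend on $\tau$, we have with high probability
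\[
V\le\Lambda\tau\nu,\qquad\nu/\Lambda\le\lambda\le\Lambda\nu,\qquad n^{-1}\textstyle\sum_id_i^2\le\Lambda\nu .
\]

\mypar{Step 2: Localization.} By \ref{A4} and \eqref{eq:hub},
\[
\E_*F(\Delta)=\frac1n\sum_i\{g(d_i-u_i(\Delta))-g(d_i)\}\ge\frac{c_1}{2n}\sum_iH_1(u_i(\Delta))-\frac Cn\sum_id_i^2 .
\]
Also $J^2(\bar\beta_0+\Delta)-J^2(\bar\beta_0)\ge J^2(\Delta)/2-2R^2$. So, on the above event and for $\Phi(\Delta)=\tau^2\nu$, the criterion \eqref{eq:old} at $\bar\beta_0+\Delta$ exceeds its value at $\bar\beta_0$ by at least
\[
\nu\big\{\tfrac12\min(c_1,\Lambda^{-1})\tau^2-\Lambda\tau-C\Lambda\big\}.
\]
This is positive for large $\tau$. By convexity of the criterion, $\widehat\Delta=\widehat\beta_\lambda-\bar\beta_0$ then lies in $\mathcal C$. Thus $\Phi(\widehat\Delta)=\OP(\nu)$ and $J(\widehat\Delta)=\OP(1)$.

\mypar{Step 3: The squared error.} Let $\pi=\pi_\nu$, and split the sample according to whether $\|X_i\|_p\le KG(\pi)$. By \eqref{eq:hub},
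\[
\Er_{n,p}^2(0,\widehat\beta_\lambda)\le2\{1+KG(\pi)J(\widehat\Delta)\}\Phi(\widehat\Delta)+\frac{J^2(\widehat\Delta)}n\sum_i\|X_i\|_p^2\ind\{\|X_i\|_p>KG(\pi)\}.
\]
By \eqref{eq:tail}, this is $\OP(\nu G(\pi)+\pi G^2(\pi))=\OP(\nu G(\pi))$. Lemma~\ref{lem:4} and \eqref{eq:nu} give the same bound for the mean of $\ip X{\widehat\Delta}_p^2$ over a new $X$. Lemma~\ref{lem:1}B, applied to $\widehat\beta_\lambda-\beta_0$, transfers these two bounds to $\Er_n$ and $\Er$. \qed

\subsection{Proof of Theorem~\ref{thm:2}}\label{sec:bumps}

\mypar{Step 1: Test functions.} Fix a nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$, and a cube in $\I$ of side at most one. Divide this cube into $B$ cubes of side $s\asymp B^{-1/d}$, and let $\varphi_l$ be $\varphi$ rescaled to the $l$th cube. If $|\theta_l|\le1$ for all $l$, then $s^\kappa\sum_l\theta_l\varphi_l$ is bounded by $s^\kappa$, and its increments are at most
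\[
Cs^\kappa\min(1,|\bt-\bt'|/s)\le C|\bt-\bt'|^\kappa .
\]
Moreover, $J(s^m\sum_l\theta_l\varphi_l)\le C$.

Let $\phi$ be the constant function $\mu(\I)^{-1/2}$. For $B=\lceil(2p)^{1/d}\rceil^d$, at least half of the open cubes contain no grid point. Let $f$ be the sum of $cs^\kappa\varphi_l$ over these cubes, with $c$ small. Then $f$ has $\kappa$-H\"older constant at most $K$, and
\begin{equation}\label{eq:f}
f(\bt_j)=0\ \text{ for all }j,\qquad0\le f\le K\phi/2,\qquad\ip f\phi\asymp p^{-\kappa/d}.
\end{equation}

\mypar{Step 2: The model.} Let $\beta_0=R\phi$ and $\pi=\pi_\nu$. For a small constant $c_*\in(0,1)$ and an independent sign $\xi$, put
\[
X=\begin{cases}\xi\,KG(\pi)\,\phi&\text{with probability }c_*\pi,\\ \xi\,\delta\,\{\phi-f/\ip f\phi\}&\text{otherwise.}\end{cases}
\]
For the first claim take $\delta=0$. For the second take $\delta\asymp\sqrt\nu$ with $\delta\le\min(K/2,\ip f\phi,2/R)$, which \eqref{eq:f} allows. Assumptions \ref{A1}--\ref{A3} hold. A curve of the second type has $\ip X{\beta_0}=0$, but it is observed as $\xi\delta\phi$.

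By \eqref{eq:nu}, $\pi\ge1/n$, and so $n\pi=n\nu/G(\pi)\ge n\nu/G(1/n)\ge\sqrt{n\nu}\to\infty$. Hence, with probability tending to one, the fraction of curves of the first type lies in $[c_*\pi/2,2c_*\pi]$. We work on this event.

The loss depends on $\beta$ only through $t=\ip\phi\beta_p$, and $J^2(\beta)\ge t^2=J^2(t\phi)$. Therefore $\widehat\beta_\lambda=\widehat t\phi$, where $\widehat t$ minimizes $F_1(t)+F_2(t)+\lambda t^2$ and $F_1,F_2$ are the contributions of the two types. The function $F_1$ has Lipschitz constant at most $2c_*C_\rho K\nu$. Also $F_2(t)=n^{-1}\sum\rho(\epsilon_i-\xi_i\delta t)$, summed over the second type.

\mypar{Step 3: The bias.} If $\delta=0$, comparison with $t=0$ gives $\lambda|\widehat t|\le2c_*C_\rho K\nu$. For small $c_*$, it follows that $\widehat t\le R/2$ for all $\lambda\ge c_0\nu$.

Now let $\delta\asymp\sqrt\nu$. Given the curves, $F_2(R/2)-F_2(0)$ has mean at least $c\nu$ by \ref{A4}, with $c$ independent of $c_*$. Its variance is $O(\nu/n)=o(\nu^2)$. For small $c_*$ we thus have $(F_1+F_2)(R/2)>(F_1+F_2)(0)$ with probability tending to one. By convexity, $\widehat t\le R/2$ for all $\lambda>0$.

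In both cases every curve of the first type is predicted with error at least $KG(\pi)R/2$. So each squared distance is at least $c\pi G^2(\pi)=c\nu G(\pi)$. \qed

\subsection{Proof of Theorem~\ref{thm:3}}

Symbols without a star refer to the clean sample. For $i\le N$ put
\[
z_i=TU_i,\qquad e_i=\epsilon_{2i}-\epsilon_{2i-1},\qquad\delta_i=d_{2i}-d_{2i-1},\qquad\chi_i=\ind\{|e_i|\le\sigma_0/2\}.
\]
Let $S=N^{-1}\sum_iz_i\otimes z_i$ and $\ell_i(t)=(z_i,(S+t)^{-1}z_i)$. By \eqref{eq:lev}, $v_i^2=\nu\ell_i(\nu)\le M^2$, and the same holds with stars. Since $G(u/2)\le\sqrt2\,G(u)$, we have $\Pp\{\|Z_i\|_p>3KG(u)\}\le u$. Hence Lemmas~\ref{lem:2}--\ref{lem:4} apply to the $U_i$.

Let $\mathcal O$ be the set of contaminated pairs, so that $|\mathcal O|\le k$, and put $\gamma=kM^2/N$. As $N\ge n/3$, condition $(ii)$ gives
\begin{equation}\label{eq:gam}
\sqrt{2\gamma}\le\vartheta\sqrt\nu/96,\qquad\gamma\le\nu .
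\end{equation}
Choose $\Lambda$ so that, with high probability,
\begin{equation}\label{eq:E0}
\sigma_0\le\widehat\sigma\le\Lambda,\qquad\nu/\Lambda\le\lambda\le\Lambda\nu,\qquad N^{-1}\textstyle\sum_i\delta_i^2\le\Lambda\nu .
\end{equation}

\mypar{Step 1: Two events for the clean sample.} Let $\psi_w(x)=\sign(x)\min(|x|,w)$ and $\Psi(\sigma)=N^{-1}\sum_i\psi_{\sigma+v_i}(e_i)z_i$. We claim that, for a large constant $L\ge1$, with high probability
\begin{gather}
\frac1N\sum_i\chi_i(z_i,\beta)^2\ge\frac\vartheta3(\beta,S\beta)-L\nu J^2(\beta)\quad\text{for all }\beta\in\Sp,\label{eq:E1}\\
\sup_{0\le\sigma\le\Lambda}J\big((S+L\nu)^{-1/2}\Psi(\sigma)\big)\le\vartheta\sqrt\nu/96.\label{eq:E2}
\end{gather}
By independence, $\E\chi_i(z_i,\beta)^2\ge\vartheta\,\E(z_i,\beta)^2$. So \eqref{eq:E1} follows from \eqref{eq:nu}, the lower bound of Lemma~\ref{lem:4} for $\chi_iU_i$, and its upper bound for $U_i$.

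For \eqref{eq:E2}, write
\[
\Psi(\sigma)=\Psi(0)+\int_0^\sigma\Psi'(s)\,ds,\qquad\Psi'(s)=\frac1N\sum_i\sign(e_i)\ind\{|e_i|>s+v_i\}z_i .
\]
Given the clean curves, the summands of $\Psi(0)$ and $\Psi'(s)$ are independent and centered, because the $e_i$ are symmetric. The Cauchy--Schwarz inequality and Lemma~\ref{lem:3}, applied to the empirical distribution of the $U_i$, give
\[
\E J^2\big((S+L\nu)^{-1/2}\Psi(0)\big)\le\frac\nu{N^2}\,\E\sum_i\ell_i(\nu)\ell_i(L\nu)\le\frac\nu N\cdot\frac{CM^2}{\nu\sqrt L}\le\frac{C\nu}{\sqrt L}.
\]
By Lemma~\ref{lem:2} and \eqref{eq:nu},
\[
\E J^2\big((S+L\nu)^{-1/2}\Psi'(s)\big)\le N^{-1}\E\tr\{S(S+L\nu)^{-1}\}\le C\nu L^{-\omega}.
\]
Hence the supremum in \eqref{eq:E2} has mean at most $C\sqrt\nu(L^{-1/4}+\Lambda L^{-\omega/2})$, and Markov's inequality proves the claim. Steps 2 and 3 are deterministic on the events \eqref{eq:E0}--\eqref{eq:E2}.

\mypar{Step 2: Stability of the thresholds.} Let $S^\circ=N^{-1}\sum_{i\notin\mathcal O}z_i\otimes z_i$ and $v_i^\circ=\{\nu(z_i,(S^\circ+\nu)^{-1}z_i)\}^{1/2}$. The operator $S-S^\circ$ is positive semidefinite with trace at most $\gamma$. Therefore $v_i^\circ\ge v_i$, and
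\[
\frac1N\sum_{i\notin\mathcal O}(v_i^\circ-v_i)^2\le\frac1N\sum_{i\notin\mathcal O}\{(v_i^\circ)^2-v_i^2\}
=\nu\tr\big\{S^\circ(S^\circ+\nu)^{-1}(S-S^\circ)(S+\nu)^{-1}\big\}\le\gamma .
\]
The same argument applies to $S^*$ and $v_i^*$. Both $v_i^\circ-v_i$ and $v_i^\circ-v_i^*$ are non-negative, so
\begin{equation}\label{eq:stab}
\frac1N\sum_{i\notin\mathcal O}(v_i^*-v_i)^2\le2\gamma .
\end{equation}

\mypar{Step 3: The basic inequality.} Put $\Delta=\widetilde\beta-\bar\beta_0$, $u_i=(z_i,\Delta)$, $w_i=\widehat\sigma+v_i^*$ and
\[
a=\{(\Delta,(S^*+\nu)\Delta)/\nu\}^{1/2},\qquad b=J(\Delta)\le a .
\]
For $i\notin\mathcal O$ we have $|u_i|\le v_i^*a\le w_ia$. Since $|(\Delta,(S-S^*)\Delta)|\le\gamma b^2\le\nu b^2$, we also have
\begin{equation}\label{eq:ab}
\nu(a^2-2b^2)\le(\Delta,S\Delta)\le\nu a^2 .
\end{equation}

The remainder $H_w(e+t)-H_w(e)-\psi_w(e)t$ lies in $[0,t^2/2]$. If $|e|\le w/2$, it is at least $H_{w/2}(t)$, because $H_w''=1$ on $(e-w/2,e+w/2)$. We apply this with $t=\delta_i-u_i$ and $t=\delta_i$, and use \eqref{eq:hub} and $\min(u_i^2,w_i|u_i|)\ge u_i^2/(1+a)$. For $i\notin\mathcal O$ we obtain
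\begin{equation}\label{eq:one}
H_{w_i}(e_i+\delta_i-u_i)-H_{w_i}(e_i+\delta_i)\ge\frac{\chi_iu_i^2}{8(1+a)}-\psi_{w_i}(e_i)u_i-\delta_i^2 .
\end{equation}
The left side is the change in the $i$th loss in \eqref{eq:new} from $\bar\beta_0$ to $\widetilde\beta$. This includes trimmed pairs, for which $u_i=0$ and the change is zero. Below, $C'$ denotes constants that may also depend on $\Lambda$ and $L$.

By \eqref{eq:E1}, \eqref{eq:ab} and $N^{-1}\sum_{i\in\mathcal O}u_i^2\le\nu b^2$, the quadratic terms satisfy
\[
\frac1N\sum_{i\notin\mathcal O}\frac{\chi_iu_i^2}{8(1+a)}\ge\nu\,\frac{\vartheta a^2/3-(L+2)b^2}{8(1+a)}\ge\frac{\vartheta}{24}\nu(a-1)-C'\nu b,
\]
where the last step uses $b\le a$.

In the linear terms, we replace $w_i$ by $\widehat\sigma+v_i$, using $|\psi_w-\psi_{w'}|\le|w-w'|$, and then restore the indices in $\mathcal O$. By \eqref{eq:stab} and \eqref{eq:ab},
\[
\Big|\frac1N\sum_{i\notin\mathcal O}\psi_{w_i}(e_i)u_i\Big|\le|(\Psi(\widehat\sigma),\Delta)|+\sqrt{2\gamma\nu}\,a+\frac kN(\Lambda+M)Mb .
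\]
By \eqref{eq:E2} and \eqref{eq:ab}, the first term is at most $\vartheta\nu(a+\sqrt L\,b)/96$. By \eqref{eq:gam}, the second is at most $\vartheta\nu a/96$. The third is at most $C'\nu b$, because $M\ge3K$ and $\gamma\le\nu$.

Each $H_{w_i}$ is $(\Lambda+M)$-Lipschitz and $|(z_i^*,\Delta)|\le Mb$. So the contaminated pairs also change the criterion by at most $C'\nu b$. Finally, $J^2(\widetilde\beta)-J^2(\bar\beta_0)\ge b^2-2Rb$.

Since $\widetilde\beta$ minimizes the criterion, the total change is non-positive. Adding the above bounds and dividing by $\nu$ gives
\[
\frac\vartheta{48}\,a+\frac{b^2}\Lambda\le C'(1+b).
\]
Hence $b=\OP(1)$ and $a=\OP(1)$. In particular, $J(\widetilde\beta)=\OP(1)$.

\mypar{Step 4: Part A.} Let $\bar X=X-\E X$ and $\bar X_i=X_i-\E X$. In this step, expectations are over new curves with $\Delta$ held fixed. By Lemma~\ref{lem:4}, \eqref{eq:ab}, \eqref{eq:tail} and $M\ge3KG(\eta)$,
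\[
2\,\E\ip{\bar X}\Delta_p^2=\E\ip Z\Delta_p^2\le2(\nu a^2+\Xi b^2)+b^2\,\E\big[\|Z\|_p^2\ind\{\|Z\|_p>M\}\big]=\OP(\nu).
\]
Lemma~\ref{lem:4} also applies to the $\bar X_i$, because $\|\E X\|_p\le C$ and $G\ge1$. It gives
\begin{equation}\label{eq:cen}
n^{-1}\textstyle\sum_i\ip{\bar X_i}\Delta_p^2=\OP(\nu).
\end{equation}
Put $\alpha^\circ=\alpha_0-\ip{\E X}\Delta_p$. Then $\alpha^\circ-\alpha_0+\ip X{\widetilde\beta-\beta_0}_p=\ip{\bar X}\Delta_p$. By Lemma~\ref{lem:1}B, all three distances at $(\alpha^\circ,\widetilde\beta)$ are therefore $\OP(\sqrt\nu)$. The variance in part A is at most $\Er^2(\alpha^\circ,\widetilde\beta)$, and $\alpha^\circ=\alpha_0$ if $\E X=0$. This proves part A.

\mypar{Step 5: Part B.} It remains to show that $\widetilde\alpha-\alpha^\circ=\OP(\sqrt\nu)$. Let $\bar S=n^{-1}\sum_iT\bar X_i\otimes T\bar X_i$ and
\[
\mathcal D=\{\beta\in\Sp:(\beta,(\bar S+\nu)\beta)\le L_1^2\nu\}.
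\]
By \eqref{eq:cen}, for large $L_1$ we have with high probability that $\Delta\in\mathcal D$ and $n^{-1}\sum_id_i^2\le L_1^2\nu$. Put $y_i(\beta)=d_i-\ip{\bar X_i}\beta_p$ and
\[
F(t,\beta)=\frac1n\sum_i\{\rho(\epsilon_i+y_i(\beta)-t)-\rho(\epsilon_i+d_i)\}.
\]
The increment of the criterion \eqref{eq:int} from $\alpha^\circ$ to $\alpha^\circ+t$ equals $F(t,\Delta)-F(0,\Delta)$, up to an error of at most $2C_\rho\eta|t|$ caused by the contamination.

Fix $\tau\ge1$. We apply \ref{F4} given the curves, then the analogue of \eqref{eq:ell} for $\bar S$, and then Lemma~\ref{lem:2}. This yields
\[
\E\sup_{|t|\le\tau\sqrt\nu,\ \beta\in\mathcal D}|F-\E_*F|\le C\big\{\tau\sqrt{\nu/n}+L_1\sqrt{\nu^{1-\omega}/n}\big\}\le C(\tau+L_1)\nu .
\]
Let $t=\pm\tau\sqrt\nu$, so that $|t|\le1$ for large $n$. By \ref{A4} and \eqref{eq:hub}, for all $\beta\in\mathcal D$,
\[
\E_*\{F(t,\beta)-F(0,\beta)\}\ge\frac{c_1t^2}4-\frac Cn\sum_iy_i^2(\beta)\ge\Big(\frac{c_1\tau^2}4-CL_1^2\Big)\nu .
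\]
Since $\eta\le\nu$, both increments are positive with high probability once $\tau$ is large. By convexity, $|\widetilde\alpha-\alpha^\circ|\le\tau\sqrt\nu$ on that event. \qed

\subsection{Proof of Theorem~\ref{thm:4}}

It suffices to treat the three terms separately. In each case the law of $X$ is the same under all hypotheses. An estimator whose error is less than half of their separation in $\Er$ therefore identifies the true hypothesis. We use the test functions of Section~\ref{sec:bumps}.

\mypar{Case 1: Sample size.} Let $X=cs^\kappa\sum_l\xi_l\varphi_l$, and let $\beta_\theta=cs^m\sum_l\theta_l\varphi_l$ for $\theta$ in the set $\Omega$ of \ref{F5}. For small $c$, \ref{A1}--\ref{A3} hold. We have $\ip X{\beta_\theta}=\varrho\sum_l\xi_l\theta_l$ with $\varrho\asymp s^{m+\kappa+d}$. So the squared separations are at least $\varrho^2B/8$. Even with fully observed curves, the Kullback--Leibler divergences are at most $Cn\varrho^2B$.

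Take $s$ of order $n^{-1/(2m+2\kappa+2d)}$, with a constant so small that these divergences are at most $\frac14\log|\Omega|$. By \ref{F5}, every test has maximal error probability at least $1/2$ for large $n$. Moreover, $\varrho^2B\asymp n^{-2\zeta}$.

\mypar{Case 2: The grid.} Let $X=\xi f$ with $f$ as in \eqref{eq:f}, and let $\beta_0=\pm R\phi$. The curves vanish on the grid, and $Y=\pm R\xi\ip f\phi+\epsilon$ has the same law for both signs. So every test has maximal error probability at least $1/2$. The separation is $2R\ip f\phi\asymp p^{-\kappa/d}$.

\mypar{Case 3: Tails and contamination.} Let $X=\xi KG(\eta)\phi$ with probability $\eta/4$ and $X=0$ otherwise, and let $\beta_0=\pm R\phi$. Assumptions \ref{A1}--\ref{A3} hold, and the separation is $RK\eta^{1/2}G(\eta)$.

By Markov's inequality, with probability at least $3/4$ there are at most $k$ nonzero curves. On this event, replace each of the corresponding observations by the zero curve and the response zero. If the two models are generated from the same curves and errors, the observed samples then coincide. Hence every test has maximal error probability at least $3/8$.

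\smallskip
For the statement about $\Er_n$, consider the vector $(1,\xi_1,\dots,\xi_B)$ in Case 1 and $(1,\xi)$ in Case 2. Its second moment matrix is the identity. The empirical version has mean squared Frobenius error at most $(B+1)^2/n$ in Case 1 and $4/n$ in Case 2, and both tend to zero. So, with probability tending to one, $\Er_n\ge\Er/2$ for all $(\alpha,\beta)$. The bounds of these two cases thus carry over to $\Er_n$. \qed

\end{document}
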